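# A Counting Proof of the Corrected Regret Bound for BALROG

Claude

*Autonomous unpublished manuscript*

## Abstract

BALROG is a nearest-neighbor contextual bandit that may occasionally query the rewards of all models. Its main theorem asserts regret $O\big((\log T)^{\frac{d+2}{\alpha}+\frac{d+2}{2}}\big)$ with $T/\log T$ queries. As printed, that theorem is false. Its proof addresses a different statement, in which query rounds are not charged, the best model is almost surely unique, and the confidence bonus uses $\log t$. We give a short, self-contained proof of this corrected statement, with the smaller exponent $\frac{d+2}{\alpha}+1$. A single pigeonhole count controls both the mistakes and the queries, so no burn-in period or estimate of nearest-neighbor distances is needed. Counterexamples show that none of the three corrections can be dropped.

## 1 Introduction

Choosing a generative model for each incoming prompt is a contextual bandit problem. Anonymous (n.d.), called *the source* below, proposes the algorithm BALROG for it. The algorithm selects models by a nearest-neighbor upper confidence bound (UCB), and queries every model when the two leading candidates are close. Theorem 4.2 of the source claims that, with $T/\log T$ queries,

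$$R(T)\le C(\log T)^{\frac{d+2}{\alpha}+\frac{d+2}{2}}, \tag{1}$$

where $d$ is the intrinsic dimension and $\alpha$ is the margin exponent.

This claim cannot be proved as printed. The source's argument, which concerns expected regret, departs from the printed statement in three places.

1. **Query rounds are not charged.** They are discarded between its Equations 34 and 35, although $R(T)$ includes them.
2. **Ties have probability zero.** Its Equation 37 applies the margin bound to prompts with zero gap, which its margin assumption does not control.
3. **The bonus uses $\log t$.** Its Equation 42 has $\log t$ where its Equation 4 has $\log N_g(t)$.

We adopt these three conventions explicitly. Our contributions are the following.

- We prove the corrected form of (1) for every $\theta>2$, with the same budget and a smaller exponent (Theorem 4.1). The only outside tools are Hoeffding's lemma and the inequalities of Markov and Chebyshev.
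- The same argument shows that the budget is unlikely to run out, a step for which the source gives only an expected count.
- We show that dropping any one convention allows polynomial regret. For the first two, this holds for every algorithm (Theorem 5.1).

## 2 Related works

The index of BALROG derives from the $k$-NN UCB algorithm of Reeve et al. (2018). Their analysis bounds the number of times a suboptimal arm is pulled in a small region. The source combines that bound with a convergence rate for the estimated gap, a burn-in time after which this estimate is accurate, and a regional decomposition of the regret. The rate rests on a formula for neighbor distances among uniformly distributed points, whereas the histories are collected adaptively. We know of no other proof of the bound.

Our pigeonhole step is the one in Reeve et al. (2018, Section 4) and in the source's Lemma A.6. We apply it to *all observations made with a large bonus*, whether or not the model is suboptimal. This change removes the convergence rate and the burn-in time. From Reeve et al. we also take the device of ranking all past prompts by distance.

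Counting rounds with wide confidence intervals is a familiar technique (Russo & Van Roy, 2013). In selective sampling, queries are commonly bounded by the number of small-margin rounds plus such a count (Dekel et al., 2012; Sekhari et al., 2023), and our budget argument follows that pattern. Counting mistakes separately from abstentions is standard in online selective classification (Gangrade et al., 2021).

Our lower bounds are small instances of the bump constructions of Audibert & Tsybakov (2007) and Rigollet & Zeevi (2010). The use of random signs to obtain one fixed hard instance is also classical (Györfi et al., 2002, Chapter 3).

## 3 Problem Definition

Let $(\mathcal X,\rho)$ be a separable metric space and $\mathcal G$ a set of $G\ge2$ models. The pairs $(X_t,(Y_t^g)_{g\in\mathcal G})$ are i.i.d., with $X_t\sim\mu$ and $\mathbb E[Y_t^g\mid X_t]=f_g(X_t)$.

After seeing $X_t$, the learner selects a model $g_t$ and decides whether to query. It then *observes* the reward of $g_t$, or of every model if it queried. Let $g_t^\star$ maximize $f_g(X_t)$, and put

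$$r(t)=f_{g_t^\star}(X_t)-f_{g_t}(X_t),\qquad R(T)=\sum_{t\le T}r(t),\qquad R^\circ(T)=\sum_{t\le T}r(t)\,\mathbb 1\{\text{no query at }t\}.$$

The source states its theorem for $R$ and argues for $R^\circ$.

## 4 The BALROG algorithm

### 4.1 Nearest-neighbor reward estimation

Let $N_g(t)$ be the number of observations of $g$ before round $t$. For $1\le k\le N_g(t)$, take the $k$ of them whose prompts are closest to $X_t$, breaking ties by arrival time. Write $\hat f_g(X_t,k)$ for their mean reward and $r_{g,k}(t)$ for their largest distance to $X_t$. The bonus, estimate and index of $g$ are

$$U_g=\min_{1\le k\le N_g(t)}\left(\sqrt{\frac{\theta\log t}{k}}+\phi\, r_{g,k}(t)\right),\qquad \hat f_g=\hat f_g(X_t,k_g(t)),\qquad I_g=\hat f_g+U_g, \tag{2}$$

where $k_g(t)$ attains the minimum. If $N_g(t)=0$, then $U_g=I_g=\infty$. The algorithm selects a model $g_t$ of largest index.

### 4.2 Active Querying

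The Delta trigger *fires* when the two largest *scores* differ by less than $\delta$. The source gives two definitions of the scores, and we treat both.

- The **index rule** (its Section 4.2) uses the $I_g$.
- The **estimate rule** (its Equation 60) uses the $\hat f_g$.

While some model has no data, the trigger may behave arbitrarily. When it fires, a query is made if fewer than $B$ have been made so far. Otherwise the query is *refused*.

### 4.3 Regret Guarantee

Assumptions A.1–A.5 are those of the source and are recalled in Appendix A, which also contains the proof.

**Theorem 4.1 (Regret bound under budgeted querying).** *Suppose that A.1–A.5 hold and that the best model is unique at $\mu$-almost every prompt. Let $\theta>2$ and*

$$B=\frac{T}{\log T},\qquad \delta=c\,(\log T)^{-1/\alpha},\qquad 0<c\le\tfrac12(2C_\alpha)^{-1/\alpha}.$$

*Run BALROG with the index rule and a constant $\phi\ge\lambda$, or with the estimate rule and a constant $\phi>\lambda$. Then, for all $T\ge3$,*

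$$\mathbb E R^\circ(T)\le C(\log T)^{\frac{d+2}{\alpha}+1}\le C(\log T)^{\frac{d+2}{\alpha}+\frac{d+2}{2}},$$

*where $C$ depends only on $G,\theta,\phi,c$ and the constants in A.1–A.3.*

**Remark 4.2 (Parameters).** The source's theorem leaves $\delta$ and $\phi$ unspecified. Its proof takes our $\delta$ up to a constant factor, and $\phi=\lambda$. Since A.2 remains true when $\lambda$ is increased, that choice of $\phi$ is covered except in one boundary case: the estimate rule with $\phi$ equal to the *least* Lipschitz constant. We make no claim in that case.

**Remark 4.3 (A bound over all rounds).** Suppose that on query rounds the learner delivers the output with the highest observed reward, and on other rounds the output of $g_t$. Call the delivered model $\tilde g_t$. The histories are unchanged. The difference $Y_t^{g_t^\star}-Y_t^{\tilde g_t}$ is nonpositive on query rounds and has conditional mean $r(t)$ on the others. Theorem 4.1 therefore also bounds $\mathbb E\sum_{t\le T}(Y_t^{g_t^\star}-Y_t^{\tilde g_t})$, with no round omitted.

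## 5 Evaluation of the corrections

We now remove the three corrections one at a time. Every instance below has two models and satisfies A.1–A.5 with $d=1$ and constants independent of $T$. The proofs are in Appendix B.

**Theorem 5.1 (No correction can be dropped).**

*(a) Query rounds charged. For every learner, even with unlimited queries, there is a fixed instance with an almost surely unique best model on which $\mathbb ER(T)\ge T^{1/3}/64$ for infinitely many $T$.*

*(b) Ties allowed. For every cube $T$ and every learner making at most $T/8$ queries, there is an instance on which $\mathbb ER^\circ(T)\ge T^{1/3}/64$.*

*(c) Bonus with $\log N_g(t)$. If $\log N_g(t)$ replaces $\log t$ in (2), there is an instance with a unique best model on which BALROG has $\mathbb ER^\circ(T)=\Omega(T)$, under either rule and for any $\delta\le1/4$.*

In particular, part (a) refutes (1) for every choice of bonus, trigger and threshold.

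## 6 Conclusion

Outside its query rounds, BALROG has poly-logarithmic regret because a model can be observed with a large bonus only a few times. In almost every other round, a wrong selection fires the trigger, and a query indicates a true near tie. If selections made before a query are charged, no algorithm has such a guarantee.

## References

Anonymous. BALROG: Contextual bandits meets active learning for online generative model selection. Manuscript under double-blind review, n.d.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697, 2012.

A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama. Online selective classification with limited feedback. arXiv:2110.14243, 2021.

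L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

H. W. J. Reeve, J. Mellor, and G. Brown. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. In *Algorithmic Learning Theory*, 2018. arXiv:1803.00316.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. arXiv:1003.1630, 2010.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, 2013.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.

# Appendix

## A The regret bound

### A.1 Assumptions

Let $\Delta(x)$ be the smallest positive value of $\max_h f_h(x)-f_g(x)$ over $g$, or $0$ if there is none. Where the best model is unique, $\Delta(x)$ is positive and equals the gap between the two largest means. All constants below are positive.

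- **Assumption A.1 (Dimension).** $\mu(B(x,r))\ge C_dr^d$ for every open ball with $x\in\operatorname{supp}\mu$ and $0<r<R_{\mathcal X}$.
- **Assumption A.2 (Lipschitz means).** $|f_g(x)-f_g(x')|\le\lambda\rho(x,x')$ for all $g,x,x'$.
- **Assumption A.3 (Margin).** $\mu(0<\Delta<s)\le C_\alpha s^\alpha$ for $0<s<\delta_\alpha$.
- **Assumption A.4 (Noise).** $\mathbb E[e^{z(Y_t^g-f_g(X_t))}\mid X_t]\le e^{z^2/2}$ for all real $z$.
- **Assumption A.5 (Bounded rewards).** $Y_t^g\in[0,1]$.

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{z(Y-\mathbb EY)}\le e^{z^2/8}$ for every random variable $Y\in[0,1]$ and real $z$. Thus A.5 implies A.4.

### A.2 Notations

Put $\kappa=\max\{9/10,\lambda/\phi\}$. Let $\varepsilon=\delta/4$ for the index rule, where $\kappa\le1$. Let $\varepsilon=(1-\kappa)\delta/4$ for the estimate rule, where $\kappa<1$.

| A round $t$ is | if |
|---|---|
| *wide* | some model **observed in that round** has $U_g>\varepsilon$ |
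| *invalid* | some model with data has $\lvert\hat f_g-f_g(X_t)\rvert>\kappa U_g$ |
| *ordinary* | it is neither wide nor invalid |

Bonuses and estimates are those computed before the round's rewards are seen.

### A.3 Proof of Theorem 4.1

We first count the wide rounds.

**Lemma A.6.** *If $\varepsilon<8\phi R_{\mathcal X}$, then almost surely the number of wide rounds is at most*

$$W=G\,C_d^{-1}(8\phi/\varepsilon)^d\,n,\qquad\text{where } n=\lceil4\theta\varepsilon^{-2}\log T\rceil.$$

*Proof.* Put $r=\varepsilon/(4\phi)$ and take a maximal subset of $\operatorname{supp}\mu$ with pairwise distances at least $r$. The balls of radius $r/2$ around its points are disjoint, so by A.1 it has at most $C_d^{-1}(2/r)^d$ points. By maximality, the balls of radius $r$ cover the support, which almost surely contains every prompt.

If $X_t$ lies in one of these covering balls and $g$ already has $n$ observations in it, then taking $k=n$ in (2) gives

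$$U_g\le\sqrt{\theta\log T/n}+2\phi r\le\varepsilon.$$

So each wide round adds an observation to a pair (model, ball) that had fewer than $n$. This happens at most $n$ times per pair. ∎

Next we show that the trigger works as intended in ordinary rounds.

**Lemma A.7.** *In an ordinary round:*

*(i) if $g_t$ is suboptimal, the trigger fires;*

*(ii) if a query is made, the two largest means at $X_t$ differ by less than $2\delta$.*

*Proof.* The selected model is observed, so $U_{g_t}\le\varepsilon$. The largest index is therefore finite, and every model has data.

(i) Put $y=f_{g_t}(X_t)$. No score exceeds $I_{g_t}\le y+2\varepsilon$. Each of the two models $h\in\{g_t,g_t^\star\}$ has mean at least $y$, so

$$y+(1-\kappa)U_h\le I_h\le y+2\varepsilon. \tag{3}$$

Under the index rule, two scores are thus at least $y$, and the top two differ by at most $2\varepsilon<\delta$. Under the estimate rule, (3) gives $\hat f_h\ge y-\kappa U_h\ge y-2\kappa\varepsilon/(1-\kappa)$ for both models. The top two scores then differ by at most $2\varepsilon/(1-\kappa)<\delta$.

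(ii) Every model is observed, so every bonus is at most $\varepsilon$ and every score is within $2\varepsilon$ of the corresponding mean. The two largest means therefore differ by less than $\delta+4\varepsilon\le2\delta$. ∎

*Proof of the theorem.* Since $\varepsilon$ is a constant multiple of $(\log T)^{-1/\alpha}$,

$$W=O\big((\log T)^{\frac{d+2}{\alpha}+1}\big).$$

We may assume that $T$ is large enough that $W\le B/8$, $2\delta<\delta_\alpha$ and $\varepsilon<8\phi R_{\mathcal X}$. Smaller $T$ are absorbed into $C$, because $R^\circ(T)\le T$.

Let $Z$ count the invalid rounds. Lemma A.8 below gives $\mathbb EZ\le5G$. Let $S$ count the rounds whose two largest means differ by less than $2\delta$. It is binomial, and by uniqueness and A.3 its mean and variance are at most $TC_\alpha(2\delta)^\alpha\le B/2$.

By Lemma A.7(ii), at most $W+Z+S$ queries are made. A refusal therefore requires $Z\ge B/8$ or $S\ge3B/4$. The inequalities of Markov and Chebyshev give

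$$\mathbb P(\text{some query is refused})\le\frac{5G}{B/8}+\frac{B/2}{(B/4)^2}=\frac{40G+8}{B}.$$

If no query is refused, Lemma A.7(i) shows that ordinary rounds contribute nothing to $R^\circ(T)$, so $R^\circ(T)\le W+Z$. Otherwise we use $R^\circ(T)\le T$. Since $T/B=\log T$,

$$\mathbb ER^\circ(T)\le W+5G+(40G+8)\log T.\qquad∎$$

### A.4 Concentration inequality

Whether an observation is among a model's $k$ nearest depends on later decisions of the algorithm. We therefore take a union bound over sets that depend on the prompts alone.

**Lemma A.8.** *The expected number of invalid rounds is at most $5G$.*

*Proof.* Round 1 is not invalid. Fix $t\ge2$ and condition on $X_1,\dots,X_t$. Let $A_j$ consist of the $j$ earlier rounds whose prompts are closest to $X_t$, with ties broken by arrival time. For a model $g$, let $O_s$ indicate that $g$ is observed in round $s$, and put $\xi_s=Y_s^g-f_g(X_s)$. The $k$ nearest observations of $g$ are $\{s\in A_j:O_s=1\}$ for some $j$ with $k\le j<t$.

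Fix $(g,j,k)$ and put $a=\kappa\sqrt{\theta\log t/k}$. Each $O_s$ is decided before the rewards of round $s$ are seen. Hoeffding's lemma, applied successively in time, gives

$$\mathbb E\exp\Big(\sum_{s\in A_j}O_s\big(z\xi_s-z^2/8\big)\Big)\le1\qquad(z\in\mathbb R).$$

Markov's inequality with $z=\pm4a$ yields

$$\mathbb P\Big(\sum_{s\in A_j}O_s=k,\ \Big|\sum_{s\in A_j}O_s\xi_s\Big|>ka\Big)\le2e^{-2ka^2}=2t^{-2\kappa^2\theta}\le2t^{-3.2}.$$

There are at most $Gt^2/2$ triples, so with probability at least $1-Gt^{-1.2}$ none of these events occurs. In that case A.2 gives, for all $g$ and $k\le N_g(t)$,

$$|\hat f_g(X_t,k)-f_g(X_t)|\le\kappa\sqrt{\theta\log t/k}+\lambda\,r_{g,k}(t).$$

Since $\lambda\le\kappa\phi$, the round is then not invalid. Finally, $\sum_{t\ge2}t^{-1.2}\le5$. ∎

## B The counterexamples

This appendix is not used in the proof of Theorem 4.1.

### B.1 A two-point bound

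Let $\mu$ be uniform on $[0,1]$. Given a $\frac14$-Lipschitz function $u$ with $|u|\le\frac18$, let model 1 always pay $\frac12$, and let model 2 pay a Bernoulli reward of mean $\frac12+u(x)$. Assumptions A.1, A.2, A.4 and A.5 hold with $d=C_d=R_{\mathcal X}=1$ and $\lambda=\frac14$. Moreover $\Delta=|u|$.

For an open interval $J\subset[0,1]$ of length $h$, put $b_J(x)=\frac14\operatorname{dist}(x,\mathbb R\setminus J)$. Then

$$b_J\le\frac h8,\qquad\int b_J=\frac{h^2}{16},\qquad\int b_J^2=\frac{h^3}{192},\qquad\mu(0<b_J<s)\le\min\{h,8s\}. \tag{4}$$

**Lemma B.1.** *Let $u$ vanish on $J$, and let $T=h^{-3}$. Write $\mathbb E_\pm$ for expectation under $u\pm b_J$. Let $Q_J$ be the expected number, under $u$, of queries at prompts in $J$. Every learner satisfies*

$$\mathbb E_+R(T)+\mathbb E_-R(T)\ge\tfrac3{64}T^{1/3},\qquad \mathbb E_+R^\circ(T)+\mathbb E_-R^\circ(T)\ge\tfrac3{64}T^{1/3}-\tfrac h8Q_J.$$

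*Proof.* We have $\mathrm{KL}\big(\mathrm{Ber}(\frac12\pm b)\,\|\,\mathrm{Ber}(\frac12)\big)\le4b^2$. Hence the law of all prompts and rewards before round $t$ under $u\pm b_J$ has divergence at most $4T\int b_J^2=1/48$ from its law under $u$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is less than $1/8$.

Condition on $X_t=x\in J$, which is independent of the past. Comparing each probability with its value under $u$ gives

$$\mathbb P_+(g_t=1\mid x)+\mathbb P_-(g_t=2\mid x)\ge\tfrac34.$$

If both events also require that no query be made, the same comparison gives the lower bound $\frac34-\mathbb P_u(\text{query at }t\mid x)$. Each of these selections incurs regret $b_J(x)$. Multiply by $b_J(x)$, integrate over $J$ and sum over $t$, using (4) and $Th^2=T^{1/3}$. ∎

### B.2 Proof of Theorem 5.1

**(a)** Let $J_j=(2^{-j},2^{1-j})$ for $j\ge1$. For a sequence of signs $\sigma$, put $u_\sigma=\sum_j\sigma_jb_{J_j}$. This function is $\frac14$-Lipschitz and almost everywhere nonzero. By (4),

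$$\mu(0<|u_\sigma|<s)\le\sum_{j\ge1}\sqrt{8s\,2^{-j}}\le7\sqrt s,$$

so A.3 holds with $\alpha=\frac12$.

Take $T=8^j$. By Lemma B.1, of any two sequences differing only in the $j$-th sign, at least one has $\mathbb ER(T)\ge T^{1/3}/64$. For independent uniform signs, this inequality thus holds with probability at least $\frac12$ for each $j$. Since $\mathbb P(\limsup_j E_j)\ge\limsup_j\mathbb P(E_j)$ for any events $E_j$, some $\sigma$ satisfies it for infinitely many $j$.

**(b)** Take $u=0$ and divide $[0,1]$ into intervals of length $h=T^{-1/3}$. One of them has $Q_J\le hT/8$. For this interval, Lemma B.1 gives

$$\mathbb E_+R^\circ(T)+\mathbb E_-R^\circ(T)\ge T^{1/3}/32.$$

By (4), both instances $\pm b_J$ satisfy A.3 with $\alpha=1$ and $C_\alpha=8$. One of them has the required regret.

**(c)** Take a single prompt. Model 1 always pays $\frac12$, and model 2 pays a Bernoulli reward of mean $\frac34$. All assumptions hold, with $\delta_\alpha=\frac14$. Fix $n\ge2$ with $\sqrt{\theta\log n/n}\le\frac14$.

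Generate the successive observations of model 2 from an i.i.d. list. With probability $4^{-n}$, its first $n$ entries are zero. On this event, suppose model 2 has been observed $n$ times. Its estimate and index are then at most $\frac14$. Model 1 was observed within the first two rounds, so its estimate and index are at least $\frac12$. From then on, model 1 is always selected and the trigger never fires.

On this event, model 2 is therefore observed at most $n$ times. Every other round is a non-query round with regret $\frac14$. Hence $\mathbb ER^\circ(T)\ge4^{-n-1}(T-n)$. ∎
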